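# How Many Data Points Anchor the Multi-Dimensional Kolmogorov-Smirnov Distance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-dimensional Kolmogorov-Smirnov distance maximizes over the corner of an orthant in $\mathbb{R}^d$, and the best corner may take each coordinate from a different data point. The popular variant of Fasano and Franceschini takes all coordinates from one point. We ask how many points are needed. We prove that $O(\log d)$ points recover the distance up to a factor independent of the data. For $k$ points, with $3\log_2 d\le k\le d/2$, the worst-case factor is $2^{\Theta(d/k)}$. Below $(1-\alpha)\log_2 d$ points it is at least doubly exponential. Two points lose at most a factor $5$ in three dimensions, but an unbounded factor in six. Finally, one point can miss the difference entirely: the Fasano-Franceschini test is inconsistent in every dimension $d\ge2$.

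## 1 Introduction

This paper studies which corners must be inspected in order to see the multi-dimensional Kolmogorov-Smirnov distance between two data sets. Jacobs, Namjoo, and Phillips [8] make the case for inspecting all of them. They contrast this with the common shortcut of placing the corner on a data point, whose value they show can jump when one point is added.

These choices are the two ends of a scale, with corners built from $d$ data points at one end and from a single point at the other. We show that the shortcut can be blind to a large difference between distributions. We also show that logarithmically many points preserve the distance linearly, with no assumption on the data.

### 1.1 The Anchored Kolmogorov-Smirnov Distance

Write $p\preceq z$ if $p_j\le z_j$ for every $j\in[d]$, and let $R_z=\{x: x\preceq z\}$ be the dominating rectangle at $z$. Following [3, 8], for distributions $\mu,\nu$ on $\mathbb{R}^d$ set
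$$\mathsf{dKS}(\mu,\nu)=\sup_{z\in\mathbb{R}^d}|\mu(R_z)-\nu(R_z)|.$$
Finite point sets $P,Q$ are identified with their empirical distributions.

An *orthant at $z$* is a product of $d$ half-lines, where the $j$th has endpoint $z_j$. Each half-line may point either way and may be open or closed. The orthant is *lower* if all of them point down.

A corner $z$ is *$k$-anchored in a set $X$* if there are *anchors* $p^1,\dots,p^k\in X$ such that $z_j\in\{p^1_j,\dots,p^k_j\}$ for every $j$. Define
$$\mathsf{KS}_k(\mu,\nu)=\sup_O|\mu(O)-\nu(O)|,$$
where $O$ ranges over the orthants whose corner is $k$-anchored in the support of $\mu+\nu$.

Thus $\mathsf{KS}_1(P,Q)$ is the statistic called quad-KS in [8], and $\mathsf{KS}_d(P,Q)$ is Peacock's maximum over all orthants [13]. For constant $d$, a set of $n$ points has $O(n^k)$ corners that are $k$-anchored. Each $\mathsf{KS}_k$ is unaffected by the units of the axes.

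Let $\Lambda(d,k)\in[1,\infty]$ be the smallest factor such that
$$\mathsf{dKS}(P,Q)\le\Lambda(d,k)\cdot\mathsf{KS}_k(P,Q)\qquad\text{for all finite }P,Q\subset\mathbb{R}^d.$$
By reflecting coordinates, this is also the worst-case ratio of Peacock's statistic to $\mathsf{KS}_k$. Clearly $\Lambda(d,d)=1$. We know of no earlier proof that $\Lambda(d,k)$ is finite for any $k<d$.

### 1.2 Properties of $\mathsf{KS}_k$

We establish the following.

- **Logarithmically many anchors suffice.** The factor $\Lambda(d,k)$ is finite once $k\ge\log_{4/3}d$ (Theorem 3).
- **The trade-off is tight.** For $3\log_2d\le k\le d/2$ we have $\Lambda(d,k)=2^{\Theta(d/k)}$ (Theorems 6 and 8).
- **There is a transition at $k=\Theta(\log d)$.** For fixed $\alpha>0$ and $k\le(1-\alpha)\log_2d$, the factor is at least doubly exponential in $d^\alpha/\log d$ (Theorem 9).
- **Two anchors preserve the distance linearly only in low dimensions.** We have $\Lambda(3,2)\le5$. For $d\ge6$, a distance $\varepsilon$ can shrink to $O(\varepsilon^2)$ (Corollary 4 and Theorem 10).
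- **One anchor is inconsistent.** There are distributions at distance $1/2$ against which the power of the quad-KS permutation test tends to its level (Theorem 12).

The upper bounds use only anchored dominating rectangles. The lower bounds hold against all orthants and all conventions for ties.

## 2 Historical Context and Related Tools

### 2.1 Ranges Defined by Few Data Points

Fasano and Franceschini [6] introduced one-point corners as a faster form of Peacock's test. Their version was popularized by Press and Teukolsky [14], and carried to higher dimensions by Hagen et al. [7]. The instability examples in [8] concern its accuracy as an estimator. They leave open whether it always detects a difference.

The closest earlier work is by Diakonikolas, Kane, and Liu [5, Proposition 2.1]. Using Ramsey theory, they show that the box spanned by two random points of a rectangle retains a polynomial share of the discrepancy of that rectangle. Such a box is a signed sum of $2^d$ orthants with $2$-anchored corners. In our notation their result gives
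$$\mathsf{KS}_2\ge c_d\cdot\mathsf{dKS}^{\gamma_d},$$
with an exponent $\gamma_d$ that is doubly exponential in $d$. We obtain exponent $1$ with $O(\log d)$ anchors, and show that two anchors cannot achieve an exponent below $2$ when $d\ge6$.

For unsigned point sets, Bárány and Lehel [2] proved that a bounded number of boxes spanned by pairs of points cover the whole set. A cover does not control discrepancy, since the boxes overlap and their contents can cancel.

### 2.2 Connection to Committee Selection

Regard the coordinates as voters and the data points as candidates, where voter $j$ prefers a larger $j$th coordinate. Alon et al. [1] relate box covers to elections in this way. A set of anchors is then a committee. Jiang, Munagala, and Wang [9] and Charikar et al. [4] construct small committees such that few voters prefer any one outsider to every member.

Our Lemma 1 is essentially the threshold lottery that Song, Nguyen, and Lin [15] use for this purpose. We give a short direct proof that allows ties. The use of geometrically shrinking committees in Section 3.3 follows [9].

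The new step is to read the voting guarantee as a bound on the *degree* of a signed distribution function. We can then extrapolate from anchored corners to arbitrary ones, in the spirit of approximate inclusion-exclusion [12].

## 3 Anchoring the Corner with Few Data Points

Throughout this section, $\sigma$ is a signed measure on a finite set $X\subset\mathbb{R}^d$ and $F(u)=\sigma(R_u)$. We are given a corner $z$ with $F(z)\ne0$. Initially $\sigma=P-Q$, and $z$ attains $\mathsf{dKS}(P,Q)$.

We move the corner in rounds. Each round anchors a constant fraction of the coordinates and keeps a controlled fraction of $|F|$.

### 3.1 A Box of Low Degree

**Lemma 1.** *Let $X\subset\mathbb{R}^d$ be finite and nonempty, and let $r\in[d]$. There are $y\in\mathbb{R}^d$ and a probability distribution $\pi$ on $X$ such that*

*(a) every $p\in X$ has $p_j>y_j$ in at most $r-1$ coordinates, and*

*(b) $\Pr_{p\sim\pi}[p_j\ge y_j]\ge r/d$ for every $j\in[d]$.*

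*Proof.* Rescale so that $X\subset[0,1]^d$, and let $T=\{t\in\mathbb{R}^d_{\ge0}:\sum_jt_j=d\}$. Consider the pairs $(p,J)$ with $p\in X$ and $J\subseteq[d]$ of size $r$, and put
$$\phi_{p,J}(t)=\min_{j\in J}(p_j-t_j).$$
For a distribution $\lambda$ on these pairs, let $w_j(\lambda)=\Pr_\lambda[j\in J]$. Note that $\sum_jw_j(\lambda)=r$.

Map $(t,\lambda)$ to the set of all $(t',\lambda')$ such that $t'$ maximizes $\langle t',w(\lambda)\rangle$ over $T$, and $\lambda'$ is supported on pairs maximizing $\phi_{p,J}(t)$. This map has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $(t,\lambda)$. Let $v=\max_{p,J}\phi_{p,J}(t)$, set $y_j=t_j+v$, and let $\pi$ be the law of $p$ under $\lambda$.

If some $p$ exceeded $y$ on a set $J$ of $r$ coordinates, then $\phi_{p,J}(t)>v$. This proves (a).

Every pair in the support of $\lambda$ has $p_j\ge y_j$ for all $j\in J$. If $t_j>0$, then $w_j(\lambda)$ is a largest entry of $w(\lambda)$, so it is at least $r/d$. This proves (b) for such $j$.

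Finally, some $i$ has $t_i\ge1$, and hence $w_i(\lambda)>0$. A pair in the support with $i\in J$ gives $v\le p_i-t_i\le0$. So if $t_j=0$, then $y_j\le0$ and the probability in (b) is $1$. ∎

Discard the points of $X$ outside $R_z$. This does not change $F$ on $R_z$, and some point remains because $F(z)\ne0$. Apply Lemma 1 to the remaining points. By (b) we have $y\preceq z$. Define
$$B=\prod_{j=1}^d[y_j,z_j],\qquad J_p=\{j:p_j\in[y_j,z_j]\}.$$
For $u\in B$, whether $p\preceq u$ depends only on the coordinates in which $p_j>y_j$. The box therefore has two properties.

**(A)** On $B$, the function $F$ is a sum of functions that each depend on at most $r-1$ coordinates.

**(B)** For $p\sim\pi$, each coordinate belongs to $J_p$ with probability at least $r/d$.

Note that copying coordinates in $J_p$ from $p$ into a point of $B$ keeps that point in $B$.

### 3.2 Logarithmically Many Anchors

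We first show that one data point can supply more than a quarter of the coordinates.

**Lemma 2.** *Let $r=\lceil d/2\rceil$ and $g=\lceil r(d-r+1)/d\rceil$, so that $g>d/4$. There is a corner $u$ that agrees with a single point of $X$ in at least $g$ coordinates and satisfies*
$$|F(z)|\le\Big(\sum_{h=0}^{r-1}(2g)^h\Big)|F(u)|\le d^{\,d}\,|F(u)|.$$

*Proof.* Construct $B$ with this value of $r$. Let $\eta$ be the largest value of $|F|$ at a point of $B$ that agrees with some point of $X$ in at least $g$ coordinates. Such points exist by (B), since $g\le r$.

For $a,b\in B$, let $b^{U\leftarrow a}$ denote $b$ with its coordinates in $U$ replaced by those of $a$. For $H\subseteq[d]$, define the mixed difference
$$\Delta_H(a,b)=\sum_{U\subseteq H}(-1)^{|U|}F(b^{U\leftarrow a}).$$
Let $M_h$ be the maximum of $|\Delta_H(a,b)|$ over $a,b\in B$ and $|H|=h$. Then $M_0\ge|F(z)|$, and $M_r=0$ by (A).

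Fix $a,b\in B$ and a set $H$ of size $h<r$. By (B),
$$\mathbb{E}_{p\sim\pi}|J_p\setminus H|\ge\frac{r(d-h)}d\ge\frac{r(d-r+1)}d.$$
So some $p$ has at least $g$ coordinates in $J_p\setminus H$. Copy $g$ of them from $p$ into $b$, one at a time. Each step changes $\Delta_H$ by at most $M_{h+1}$, because
$$\Delta_H(a,b)-\Delta_H(a,b^{\{j\}\leftarrow p})=\Delta_{H\cup\{j\}}(a^{\{j\}\leftarrow p},b).$$
After the last step, each of the $2^h$ terms of $\Delta_H$ is evaluated at a point that agrees with $p$ in $g$ coordinates. Hence
$$M_h\le2^h\eta+gM_{h+1}.$$
Unrolling this recurrence gives the first inequality. Since $2g\le d+1$, the sum is at most $(d+2)^{r-1}\le d^d$. ∎

To repeat the step, freeze the set $J$ of coordinates just anchored. As a function of the other coordinates, $F$ is again the distribution function of a signed measure. That measure is obtained by keeping the points with $p_j\le u_j$ for all $j\in J$ and projecting them. Its points are projections of data points, so later rounds also copy their coordinates from data points.

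After $i\ge1$ rounds, fewer than $(3/4)^id$ coordinates are free. The dimensions of all rounds sum to at most $4d$, and each round uses one anchor. This proves the following.

**Theorem 3.** *For every positive integer $k\ge\log_{4/3}d$, we have $\Lambda(d,k)\le d^{\,4d}$.*

In small dimensions the exact values in Lemma 2 do much better. For $d=1,2$ the loss is $1$. For $d=3,4$ we have $r=g=2$, and the loss is $5$.

**Corollary 4.** *For point sets in $\mathbb{R}^3$, $\mathsf{dKS}\le5\,\mathsf{KS}_2$. For point sets in $\mathbb{R}^4$, $\mathsf{dKS}\le5\,\mathsf{KS}_3$.*

### 3.3 The Optimal Trade-Off

Spending more anchors in a round allows a box of lower degree, which makes extrapolation cheaper.

**Lemma 5.** *For every integer $m\ge4$, there is a corner $u$ that has at least $d/6$ of its coordinates copied from $m$ points of $X$ and satisfies $|F(z)|\le8^{d/m}|F(u)|$.*

*Proof.* Construct $B$ with $r=\lceil d/m\rceil$, and draw $m$ points independently from $\pi$. By (B), a coordinate lies in none of their sets $J_p$ with probability at most $(1-1/m)^m<1/2$. So we can fix $m$ points whose sets $J_p$ cover a set $A$ with $|A|\ge d/2$. For each $j\in A$, choose a value $a_j\in[y_j,z_j]$ that is the $j$th coordinate of one of these points.

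Since $2r-2<2d/m\le|A|$, we can split $A$ into $2r-1$ nonempty blocks whose sizes differ by at most one. For $U\subseteq[2r-1]$, obtain $u(U)$ from $z$ by substituting $a_j$ in every block *outside* $U$. Let $f(U)=F(u(U))$. Möbius inversion gives
$$F(z)=f([2r-1])=\sum_{V\subseteq[2r-1]}\ \sum_{U\subseteq V}(-1)^{|V\setminus U|}f(U).$$

By (A), $f$ is a sum of functions that each depend on at most $r-1$ blocks. So the inner sum vanishes whenever $|V|\ge r$. There are $4^{r-1}$ other sets $V$, each contributing at most $2^{r-1}$ terms. Therefore some $U$ with $|U|\le r-1$ satisfies
$$|F(z)|\le8^{r-1}|f(U)|\le8^{d/m}|f(U)|.$$

More than half of the blocks lie outside $U$, and no block is more than twice as large as another. Hence at least $|A|/3\ge d/6$ coordinates of $u(U)$ are anchored. ∎

**Theorem 6.** *There is an absolute constant $C$ such that $\Lambda(d,k)\le2^{Cd/k}$ for all $d\ge2$ and $k\ge3\log_2d$.*

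*Proof.* First run $s=\lceil2\log_{6/5}k\rceil$ rounds of Lemma 5, stopping early if no coordinate is free. In round $i=0,\dots,s-1$, use
$$m_i=4+\big\lfloor(11/12)^i\,k/100\big\rfloor.$$
These rounds use at most $0.12k+4s$ anchors. Round $i$ starts with $d_i\le(5/6)^id$ free coordinates. The total loss is at most $8^{\sum_id_i/m_i}$, and
$$\sum_i\frac{d_i}{m_i}\le\frac{100d}k\sum_{i\ge0}\Big(\frac{10}{11}\Big)^i=\frac{1100\,d}k.$$

At most $d/k^2$ coordinates are now free. Finish with the rounds of Theorem 3. They use at most $\lceil\log_{4/3}d\rceil\le0.81k+1$ anchors, and lose a factor of at most $d^{\,4d/k^2}\le2^{2d/k}$.

In total we use at most $0.93k+4s+1$ anchors. This is at most $k$ once $k$ exceeds an absolute constant $k_0$. For $k\le k_0$, Theorem 3 alone gives $\Lambda(d,k)\le d^{4d}\le2^{2kd}\le2^{2k_0^2d/k}$. ∎

In particular, for any fixed $\beta>0$ and all large $d$, corners built from $\lceil\beta d\rceil$ data points recover $\mathsf{dKS}$ within a factor that depends only on $\beta$.

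## 4 The Cost of Using Fewer Anchors

A hard example has to defeat all $2^d$ directions at each anchored corner. A reflection reduces this task to one direction. For a coloring $\chi:Y\to\{-1,+1\}$, write $\chi(O)=\sum_{x\in Y\cap O}\chi(x)$.

**Lemma 7.** *Let $Y\subset\mathbb{R}^d$ be finite and nonempty. Suppose that $|\chi(O)|\le\eta$ for every lower orthant $O$ whose corner is $k$-anchored in $Y$. Then there are sets $P,Q$, each of size $n=2^{d-1}|Y|$, with*
$$\mathsf{dKS}(P,Q)\ge|\chi(Y)|/n\qquad\text{and}\qquad\mathsf{KS}_k(P,Q)\le\eta/n.$$

*Proof.* Translate $Y$ into $(-\infty,0)^d$. With $\delta_c$ denoting a unit mass at $c$, let
$$\sigma=\sum_{x\in Y}\chi(x)\bigotimes_{j=1}^d(\delta_{x_j}-\delta_{-x_j}).$$
Let $P$ and $Q$ be the positive and negative atoms of $\sigma$. Each set has $n$ points, and $\sigma(R_0)=\chi(Y)$.

For any half-line $I$ with endpoint $c$, there is a lower half-line $I'$ with endpoint $-|c|$ such that
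$$\mathbf 1_I(x)-\mathbf 1_I(-x)=\pm\mathbf 1_{I'}(x)\quad\text{for all }x<0,\tag{1}$$
where the sign depends only on the direction of $I$. Hence every orthant $O$ at $z$ has $\sigma(O)=\pm\chi(O')$ for a lower orthant $O'$ at $(-|z_1|,\dots,-|z_d|)$. If $z$ is $k$-anchored in $P\cup Q$, then this corner is $k$-anchored in $Y$. ∎

### 4.1 Matching the Trade-Off

Let $k\le d/2$ and $r=\lfloor d/(2k)\rfloor$, so that $r\ge d/(4k)$. Let $Y$ consist of the vectors in $\{0,1\}^d$ with exactly $r$ ones, all colored $+1$. A $k$-anchored corner has at most $kr\le d/2$ ones. It therefore dominates at most $\binom{kr}r\le2^{-r}\binom dr$ points of $Y$. Lemma 7 and Theorem 6 now give the following.

**Theorem 8.** *For $k\le d/2$, we have $\Lambda(d,k)\ge2^{d/(4k)}$. Hence $\Lambda(d,k)=2^{\Theta(d/k)}$ for $3\log_2d\le k\le d/2$.*

### 4.2 Below Logarithmically Many Anchors

The trade-off does not extend much below this range. The point set we use is the classical lexicographic construction of scrambling orders, due to Hajnal and presented by Spencer [16].

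**Theorem 9.** *Let $L=\lfloor\frac12\exp(d/(k2^k))\rfloor$. Then $\Lambda(d,k)\ge2^L/k$. In particular, for fixed $\alpha>0$, large $d$, and $k\le(1-\alpha)\log_2d$,*
$$\Lambda(d,k)\ge2^{2^{\Omega(d^\alpha/\log d)}}.$$

*Proof.* We may assume $L\ge1$. Choose $a^1,\dots,a^d\in\{0,1\}^L$ independently and uniformly. There are at most $(2L)^k\le e^{d/2^k}$ ways to prescribe between $1$ and $k$ bits. Each prescription is missed by all the $a^j$ with probability less than $e^{-d/2^k}$. So we can fix strings $a^j$ that realize every prescription.

Map $v\in\{0,1\}^L$ to the point whose $j$th coordinate is the integer with binary expansion $v\oplus a^j$. Let $Y$ be the set of these $2^L$ points, all colored $+1$.

Take anchors $v^1,\dots,v^k$ and any other string $v$. Let $\ell_i$ be the most significant position in which $v$ and $v^i$ differ. For some $j$, the string $v\oplus a^j$ has a one in all of the positions $\ell_1,\dots,\ell_k$. In coordinate $j$, the point of $v$ then exceeds all $k$ anchors. So an anchored lower orthant contains at most $k$ points, and Lemma 7 applies.

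The last claim follows because $d/(k2^k)\ge d^\alpha/\log_2d$ in the stated range. ∎

### 4.3 Two Anchors Lose a Square

The next example places opposite colors on two adjacent parallel planes. A box spanned by two of the points is nearly symmetric about the plane midway between them, so its contents nearly cancel.

**Theorem 10.** *For every $d\ge6$ and $N\ge1$, put $\varepsilon=2^{1-d}/(N+1)$. There are $P,Q\subset\mathbb{R}^d$ with*
$$\mathsf{dKS}(P,Q)\ge\varepsilon\qquad\text{and}\qquad\mathsf{KS}_2(P,Q)\le2^{d+1}\varepsilon^2.$$
*In particular, $\Lambda(d,2)=\infty$.*

*Proof.* Take the points $x\in\mathbb{Z}^3_{\ge0}$ with coordinate sum $N$, colored $+1$, and those with sum $N-1$, colored $-1$. There are $(N+1)^2$ points, and their colors sum to $N+1$. Let $Y$ be their image under $x\mapsto(x,-x,0,\dots,0)\in\mathbb{R}^d$. It suffices to verify the hypothesis of Lemma 7 with $\eta=4$.

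Consider a lower orthant that meets $Y$ and is anchored at the images of $p$ and $q$. It selects the points in an integer box $I_1\times I_2\times I_3\subset\mathbb{Z}^3_{\ge0}$. Each end of $I_j$ lies at $p_j$ or $q_j$, and may be open or closed. Put $n_j=|I_j|$.

Let $b(s)$ count the points of this box with coordinate sum $s$, and let $D(s)=b(s)-b(s-1)$. The selected colors sum to $D(N)$. Up to a power of $t$, the generating function of $D$ is
$$\frac{(1-t^{n_1})(1-t^{n_2})(1-t^{n_3})}{(1-t)^2}.$$
Suppose first that some $n_j=1$, say $n_3=1$. Then this equals $(1-t^{n_1})(1+t+\dots+t^{n_2-1})$, so $|D(N)|\le1$.

Otherwise each $I_j$ has one end at $p_j$ and the other at $q_j$. Its midpoint is then within $1/2$ of $(p_j+q_j)/2$. So the sum $c$ of the three midpoints satisfies $|c-(N-\frac12)|\le2$. Central symmetry gives $b(s)=b(2c-s)$, and therefore
$$D(N)=-D(N'),\qquad\text{where }N'=2c+1-N\text{ and }|N-N'|\le4.$$
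The increments of $D$ are, up to a shift, the coefficients of $(1-t^{n_1})(1-t^{n_2})(1+t+\dots+t^{n_3-1})$. These lie in $[-2,2]$. Thus $2|D(N)|=|D(N)-D(N')|\le8$. ∎

## 5 Application to Two-Sample Hypothesis Testing

Now let $P$ and $Q$ be independent samples, each of $n$ iid points, from $\mu$ and $\nu$. We wish to test the null hypothesis $\mu=\nu$ at level $\delta\in(0,1)$.

### 5.1 Using $\mathsf{KS}_k$ for Testing

Orthants have VC-dimension at most $2d$. By [11], there is an absolute constant $c$ such that, with probability at least $1-\delta$, every orthant $O$ satisfies
$$|(P-Q)(O)-(\mu-\nu)(O)|\le\theta_n:=c\sqrt{\frac{d+\log(1/\delta)}n}.$$
The samples lie almost surely in the support of $\mu+\nu$. So on this event,
$$\frac{\mathsf{dKS}(\mu,\nu)-\theta_n}{\Lambda(d,k)}\le\mathsf{KS}_k(P,Q)\le\mathsf{KS}_k(\mu,\nu)+\theta_n.\tag{2}$$
The *threshold test* rejects when $\mathsf{KS}_k(P,Q)>2\theta_n$. By (2), it has level $\delta$ at every sample size. Theorem 6 gives its power.

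**Corollary 11.** *Let $d\ge2$, $k\ge3\log_2d$, and $\mathsf{dKS}(\mu,\nu)\ge\varepsilon$. A sample size of*
$$n=2^{O(d/k)}\cdot O\big((d+\log(1/\delta))/\varepsilon^2\big)$$
*suffices for the threshold test to reject with probability at least $1-\delta$.*

Conversely, (2) shows that this test has power at most $\delta$ as long as $\theta_n\ge\mathsf{KS}_k(\mu,\nu)$. Table 1 collects the consequences, including those of the next subsection.

| Anchors | Dimension | Worst-case sample size | Source |
|---|---|---|---|
| $1$ | $d\ge2$ | infinite | Theorem 12 |
| $1$, bounded densities | $d\ge2$ | $\Omega(\varepsilon^{-2d})$ | Proposition 13 |
| $2$ | any | $O(\varepsilon^{-2\gamma_d})$ | via [5] |
| $2$ | $d\ge6$ | $\Omega(\varepsilon^{-4})$ | Theorem 10 |
| $2$ | $d=3$ | $O(\varepsilon^{-2})$ | Corollary 4 |
| $\lceil\log_{4/3}d\rceil$ | $d\ge2$ | $O(\varepsilon^{-2})$ | Theorem 3 |
| $d$ | any | $O(\varepsilon^{-2})$ | [8] |

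*Table 1: Samples needed by the threshold test to detect $\mathsf{dKS}(\mu,\nu)\ge\varepsilon$, for constant $d$, constant $\delta<1/2$, and small $\varepsilon$.*

### 5.2 Inconsistency of the Fasano-Franceschini Test

The failure of one anchor persists under exact permutation calibration. The permutation test rejects when at most a $\delta$ fraction of the equal splits of $P\cup Q$ give a statistic at least as large as the observed one.

In the plane, we need a function that vanishes on the support of its own mixed derivative. Such functions are familiar from non-uniqueness in the Dirichlet problem for the wave equation [10].

**Theorem 12.** *For every $d\ge2$, there are mutually singular distributions $\mu,\nu$ on $\mathbb{R}^d$, with continuous marginals, such that $\mathsf{dKS}(\mu,\nu)=1/2$ and $\mathsf{KS}_1(\mu,\nu)=0$. Against this pair, the power of the level-$\delta$ permutation test based on $\mathsf{KS}_1$ tends to $\delta$ as $n\to\infty$.*

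*Proof.* For $d=2$, consider the diamond $|x_1|+|x_2|=1$. Let $\mu$ be uniform on the two sides with $x_1x_2>0$, and let $\nu$ be uniform on the other two. Then
$$\mu-\nu=\frac12\int_0^1(\delta_{-s}-\delta_s)\otimes(\delta_{s-1}-\delta_{1-s})\,ds.$$
By (1), every quadrant $O$ at $z$ satisfies
$$|\mu(O)-\nu(O)|=\tfrac12\max\{0,\ 1-|z_1|-|z_2|\}.$$
This is $1/2$ at the origin and $0$ on the diamond. For $d>2$, append to both distributions independent coordinates that are uniform on $[0,1]$. Orthant masses factor, so both values are unchanged.

Let $\rho=(\mu+\nu)/2$, and let $\mathcal O$ be the class of orthants with a corner in the compact support $S$ of $\rho$. This is a VC class, and hence Donsker. Since $\mu=\nu=\rho$ on $\mathcal O$, the process $\sqrt{n/2}\,(P-Q)$ converges in $\ell^\infty(\mathcal O)$ to a centered Gaussian process $\mathbb G$ with covariance
$$\rho(O\cap O')-\rho(O)\rho(O').$$
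This is exactly the limit obtained when *both* samples come from $\rho$.

The marginals are continuous, so the paths of $\mathbb G$ are continuous in the corner. The pooled sample becomes dense in $S$. Hence $\sqrt{n/2}\,\mathsf{KS}_1(P,Q)$ converges in law to $Z=\sup_{O\in\mathcal O}|\mathbb G(O)|$.

Next let $(\tilde P,\tilde Q)$ be a uniformly random equal split of the pooled sample. For a bounded class that is Donsker under both $\mu$ and $\nu$, the process $\sqrt{n/2}\,(\tilde P-\tilde Q)$ converges conditionally on the data, in probability, to the $\rho$-Brownian bridge [17, Theorem 3.7.1]. That bridge is $\mathbb G$. Splitting does not change the anchors, so the permutation law of the scaled statistic also converges to the law of $Z$.

Finally, $Z$ has a continuous distribution function, as it is the norm of a nonzero centered Gaussian vector in a separable Banach space. The permutation $p$-value therefore converges in law to the uniform distribution. ∎

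A common implementation averages the maximum over anchors in $P$ and the maximum over anchors in $Q$. That statistic is at most $\mathsf{KS}_1$. It has the same permutation limit, because each half of a random split becomes dense in $S$. So its asymptotic power against this pair is at most $\delta$.

For distributions with densities, one anchor is consistent, but its sample size suffers from the dimension. Part (a) below is a routine differentiation argument, included to show the limits of Theorem 12.

**Proposition 13.** *Let $d\ge2$.*

*(a) If $\mu\ne\nu$ both have densities, the power of the threshold test based on $\mathsf{KS}_1$ tends to $1$.*

*(b) For every $h\in(0,1)$, there are $\mu,\nu$ on $[-1,2]^d$, with densities at most $1$, such that $\mathsf{dKS}(\mu,\nu)\ge h/d!$ and $\mathsf{KS}_1(\mu,\nu)\le h^d/d!$.*

*Proof.* (a) Let $f$ be the difference of the densities, and let $S$ be the support of $\mu+\nu$. Choose a Lebesgue point $x$ of $f$ that has $f(x)\ne0$ and is a density point of $S$.

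As $h\to0$, the set $S$ misses only volume $o(h^d)$ of $x+[0,2h]^d$. So this cube contains a cube of side $h$ with all $2^d$ vertices in $S$. The smaller cube has $(\mu-\nu)$-mass $(f(x)+o(1))h^d\ne0$. By inclusion-exclusion, $z\mapsto(\mu-\nu)(R_z)$ is nonzero at one of its vertices.

By continuity, this function is bounded away from zero on a neighborhood of that vertex. The neighborhood has positive mass, so it contains a sample point with probability tending to $1$. The claim follows because $\theta_n$ and the uniform sampling error both tend to $0$.

(b) Put density $\prod_j(-\operatorname{sign}x_j)$ on the shell $1-h\le\|x\|_1\le1$. Its positive and negative parts have equal mass, at most $2^{d-1}/d!\le1$. Complete them to distributions $\mu,\nu$ by adding the same multiple of the uniform distribution on $[1,2]^d$.

By (1), every orthant $O$ at $z$ satisfies
$$|\mu(O)-\nu(O)|=\operatorname{vol}\{x:\ x_j\ge|z_j|\text{ for all }j,\ \ 1-h\le\|x\|_1\le1\}.$$
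At $z=0$ this equals $(1-(1-h)^d)/d!\ge h/d!$. Every $z$ in the support has $\|z\|_1\ge1-h$, and then the volume is at most $h^d/d!$. ∎

## 6 Discussion on Future Directions

For large $d$, the least number of anchors that keeps the loss below $2^d$ lies between $(1-o(1))\log_2d$ and $3\log_2d$. We have not determined the leading constant, and we have not optimized the constant in Theorem 6.

We also do not know whether some absolute number of anchors, such as three, makes $\Lambda(d,k)$ finite in every dimension. Theorem 10 rules out two anchors, and Theorem 9 shows that any such factor would be at least doubly exponential in $d$. For two anchors, dimensions $4$ and $5$ remain open. So does the best exponent for $d\ge6$, which lies between $2$ and the exponent $\gamma_d$ of [5].

Finally, our proofs obtain good anchors from a maximizing corner, and they give no faster way to find them than enumeration. It would be useful to know whether the low-degree boxes of Section 3 can guide a search that does not know this corner in advance.

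## References

1. N. Alon, G. Brightwell, H. A. Kierstead, A. V. Kostochka, and P. Winkler. Dominating sets in $k$-majority tournaments. *J. Combin. Theory Ser. B* 96, 2006.
2. I. Bárány and J. Lehel. Covering with Euclidean boxes. *European J. Combin.* 8, 1987.
3. P. J. Bickel. A distribution free version of the Smirnov two sample test in the $p$-variate case. *Ann. Math. Statist.* 40, 1969.
4. M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta, and K. Wang. Six candidates suffice to win a voter majority. *STOC*, 2025. arXiv:2411.03390.
5. I. Diakonikolas, D. M. Kane, and S. Liu. Testing closeness of multivariate distributions via Ramsey theory. *STOC*, 2024. arXiv:2311.13154.
6. G. Fasano and A. Franceschini. A multidimensional version of the Kolmogorov-Smirnov test. *Mon. Not. R. Astron. Soc.* 225, 1987.
7. A. Hagen et al. Accelerated computation of a high dimensional Kolmogorov-Smirnov distance. arXiv:2106.13706, 2021.
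8. P. M. Jacobs, F. Namjoo, and J. M. Phillips. Efficient and stable multi-dimensional Kolmogorov-Smirnov distance. arXiv:2504.11299, 2025.
9. Z. Jiang, K. Munagala, and K. Wang. Approximately stable committee selection. *STOC*, 2020.
10. F. John. The Dirichlet problem for a hyperbolic equation. *Amer. J. Math.* 63, 1941.
11. Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. System Sci.* 62, 2001.
12. N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica* 10, 1990.
13. J. A. Peacock. Two-dimensional goodness-of-fit testing in astronomy. *Mon. Not. R. Astron. Soc.* 202, 1983.
14. W. H. Press and S. A. Teukolsky. Kolmogorov-Smirnov test for two-dimensional data. *Computers in Physics* 2, 1988.
15. H. Song, T. Nguyen, and Y.-S. Lin. A few good choices. arXiv:2506.22133, 2025.
16. J. Spencer. Minimal scrambling sets of simple orders. *Acta Math. Acad. Sci. Hungar.* 22, 1971.
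17. A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
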